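# Performance guarantees for the decomposition of a production line operated under an echelon buffer policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a serial production line with geometrically distributed processing times and with limits on the work-in-process (WIP) of groups of consecutive machines. Any two groups are nested or disjoint, and no two begin at the same machine. The echelon buffer (EB) policy and CONWIP are special cases. A classical heuristic evaluates such a line in one pass by replacing each group with a flow-equivalent machine. We prove that this heuristic never overestimates throughput. When the first machine represents an unrestricted stream of orders, it never underestimates the mean total WIP. For the EB policy, we also bound the error independently of the number of machines. Multiplying all echelon capacities by a factor of order $1+\ln R$ raises the estimate to at least the true throughput of the original line, where $R$ is the largest odds ratio between two production probabilities. For identical machines, a factor of 4 suffices. For all rates, the relative error is $O(\sqrt{\ln\kappa/\kappa})$ as the smallest echelon capacity $\kappa$ grows. In contrast, the existing iterative decomposition of EB lines can err on the unsafe side. For a four-machine line with three deterministic machines, it prescribes $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ buffer spaces to come within $\varepsilon$ of capacity, whereas order $1/\varepsilon$ spaces are needed.

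## 1 Introduction

Buffers in production lines are usually sized with decomposition methods, because the exact Markov chain is too large to solve. These methods are validated against simulation on selected instances. For a new line, the designer does not know the size or even the sign of the error, so a design that meets its target in the model may miss it in operation.

Liberopoulos (2018) introduced the echelon buffer (EB) policy, which lets a machine use all the buffers downstream of it. He evaluated it by an iterative decomposition into nested segments, found the method very accurate in experiments, and proposed using it for buffer design. In this paper, we show that the nesting admits a decomposition whose error can be controlled by proof.

The method that we analyze is the discrete-time form of flow-equivalent aggregation, also called Norton aggregation. It goes back to Avi-Itzhak and Heyman (1973) and Chandy et al. (1975). WIP limits destroy the product form that makes it exact, and in their presence it has served as a heuristic. We obtain three results for machines with geometric processing times.

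1. Under nested or disjoint WIP limits, with at most one limit beginning at each machine, Norton's theorem survives as an inequality. The aggregated throughput is a lower bound for all rates, all capacities and any depth of nesting (Theorem 1).
2. Under an EB policy, this bound is accurate uniformly in the length of the line (Theorem 2). A design based on it always meets its target. The capacities that it requires exceed the necessary ones by a factor that depends only on the spread of the machine rates, and only logarithmically (Corollary 1).
3. The iterative decomposition is not a lower bound, and it can undersize a buffer by an unbounded factor (Proposition 1).

Section 2 describes the line, and Section 3 reviews related work. Section 4 presents the model, the method and the theorems. We analyze the groups of machines in isolation in Section 5 and the entire line in Section 6. Section 7 treats accuracy, Section 8 compares the two decompositions, and Section 9 concludes. One technical lemma is proved in the supplement.

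## 2 Description of a production line with nested WIP limits

Parts visit machines $M_1,\dots,M_N$ in order, where $N\ge2$. Each machine $M_n$ heads a *cell* $I_n=\{n,\dots,\ell(n)\}$. Any two cells are nested or disjoint, and $\ell(1)=N$. The maximal cells inside $I_n\setminus\{n\}$ partition that set. We call them the *subcells* of $I_n$.

Let $x_n$ be the number of parts completed by $M_n$ but not by $M_{\ell(n)}$. If $\ell(n)>n$, there is an integer limit $K_n\ge1$, and $M_n$ is blocked while $x_n=K_n$. If $\ell(n)=n$, we set $K_n=\infty$.

The EB policy has $\ell(n)=N$ for all $n$ and echelon capacities $K=(K_1,\dots,K_{N-1})$ with $K_1\ge\dots\ge K_{N-1}$. It reduces to CONWIP when these are equal. The general model also covers a series of CONWIP or EB sections under a common WIP limit.

## 3 Literature review

For lines with dedicated buffers, the standard decomposition is that of Gershwin (1987). Dallery and Frein (1993) study existence, uniqueness and convergence for the decomposition equations of exponential lines. Such results concern the equations and do not bound the distance to the true throughput.

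Flow-equivalent aggregation is exact in product-form networks (Chandy et al. 1975) and is a textbook approximation under population limits (Avi-Itzhak and Heyman 1973; Lazowska et al. 1984). Fdida et al. (1990) apply it to nested windows. Courtois (1977) analyzes its error when the subsystems operate on well-separated time scales. Iterative alternatives descend from Marie (1979). They include the echelon kanban method of Koukoumialos and Liberopoulos (2005) and the method of Liberopoulos (2018). Optimized EB designs are compared numerically with other policies in Liberopoulos (2020). We know of no earlier proof that aggregation is a one-sided bound under nested limits, and of no length-independent error bound for a decomposition of EB lines.

Rigorous throughput bounds have been obtained by modifying the blocking rule until a product form appears (van Dijk and Lamond 1988; see also Leskelä 2014). Our argument is different: we apply one period of the true dynamics to a trial distribution and determine the sign of the discrepancy.

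The argument builds on two known ideas. One is the preservation of supermodularity by queueing dynamics (Weber and Stidham 1987). The other is the Burke property and product form of Bernoulli servers (Hsu and Burke 1976; Daduna 2001).

## 4 Model and decomposition of the line

Time is discrete. Unless starved or blocked, $M_n$ completes a part in a period with probability $p_n\in(0,1)$. Put $\rho_n=(1-p_n)/p_n$. The cumulative outputs obey

$$D_n(t+1)=\min\{D_n(t)+\xi_n(t+1),\;D_{n-1}(t),\;D_{\ell(n)}(t)+K_n\},\tag{1}$$

where $D_0=\infty$ and the $\xi_n(t)$ are independent Bernoulli($p_n$) variables. For the EB policy, this is the model of Liberopoulos (2018).

Physical states satisfy $D_1\ge\dots\ge D_N$ and $x_n=D_n-D_{\ell(n)}\le K_n$, but we use (1) on all of $\mathbb Z^N$. The update is nondecreasing in the state and commutes with adding a constant to all coordinates. Hence the throughput $v=\lim_t ED_N(t)/t$ does not depend on the initial state.

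We identify a sequence $f(0),f(1),\dots$ with the series $\sum_u f(u)s^u$. For a positive sequence $f$, let $\mathcal E_Kf$ agree with $f$ up to $K$ and continue geometrically with ratio $f(K)/f(K-1)$. Let $\mathcal E_\infty f=f$. For $n=N,\dots,1$, compute

$$H_n=\mathcal E_{K_n}\Big[\frac{1}{1-\rho_ns}\prod_m G_m\Big],\qquad G_n=(1+s)H_n,\qquad q_n(u)=\frac{H_n(u-1)}{G_n(u)},\tag{2}$$

where the product runs over the subcells $I_m$ of $I_n$. The throughput estimate is

$$\underline v=q_1(K_1).$$

By the product form of Bernoulli cycles, $q_n(u)$ is the throughput of a closed cycle with $\min(u,K_n)$ parts. The cycle consists of $M_n$ and, for each subcell $I_m$, one machine with load-dependent production probability $q_m(\cdot)$. Thus (2) is flow-equivalent aggregation, although the proofs do not use this interpretation. For the EB policy, (2) takes $O(\sum_{n<N}K_n)$ arithmetic operations.

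**Theorem 1.** *Consider any line as in Section 2.*

*(a) We have $v\ge\underline v$. More strongly, for every physical initial state, every $t$ and every nondecreasing concave $f$,*
$$Ef\big(D_N(t)-D_N(0)+K_1\big)\ge Ef\big(\mathrm{Bin}(t,\underline v)\big).$$

*(b) If $K_n\ge K_1$ for all $n$, as under CONWIP, then $v=\underline v$.*

*(c) Suppose instead that $K_1=\infty$, so that $M_1$ generates a Bernoulli stream of orders. Let $G=\prod_mG_m$ over the subcells of $I_1$, and assume $\sum_u\rho_1^{-u}G(u)<\infty$. Let $X$ have the WIP distribution of the aggregated model, $P(X=u)\propto\rho_1^{-u}G(u)$. If the line starts empty, then*
$$E(x_1(t)-k)^+\le E(X-k)^+\qquad\text{for all }t,k\ge0.$$

Now consider the EB policy. Let $c_n(k)$ be the throughput of $M_n,\dots,M_N$ alone under CONWIP with limit $k$, which Theorem 1(b) gives exactly. Deleting terms from the minimum in (1) can only raise the output, so

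$$\underline v(K)\le v(K)\le\bar v(K):=\min_{n<N}c_n(K_n).\tag{3}$$

**Theorem 2.** *Under an EB policy, let $R=\max_n\rho_n/\min_n\rho_n$ and $\kappa=K_{N-1}$. For every $N$ and $K$:*

*(a) $\underline v(cK)\ge\bar v(K)$ for every integer $c\ge512(4+\ln R)$.*

*(b) If the machines are identical, then $\underline v(4K)\ge\bar v(K)$.*

*(c) $\displaystyle\underline v(K)\ge\Big(1-\frac{2+\sqrt{2\ln\kappa}}{\sqrt\kappa}\Big)\,\bar v(K)$.*

The constants have not been optimized. For a given line, the computable interval (3) can be far narrower than they suggest (Section 8).

**Corollary 1.** *Consider an EB line and a target $0<\lambda<\min_np_n$. Let $k_n$ be the least $k$ with $c_n(k)\ge\lambda$. Take $c$ as in Theorem 2(a), or $c=4$ for identical machines. Every $K$ with $v(K)\ge\lambda$ satisfies $K_n\ge k_n$ for all $n$, and $v(ck)\ge\underline v(ck)\ge\lambda$.*

*Proof.* The first claim follows from (3). Since $c_n\le c_{n+1}$, the vector $k$ is nonincreasing, and $\bar v(k)\ge\lambda$. Apply Theorems 1 and 2. ∎

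In particular, minimizing any nonnegative linear cost of the echelon capacities subject to $\underline v(K)\ge\lambda$ gives a truly feasible design that costs at most $c$ times the optimum.

We use standard facts about log-concave sequences (Karlin 1968). Write $f\le_{lr}g$ if $f(u')g(u)\le f(u)g(u')$ whenever $u<u'$. Convolution with a log-concave sequence preserves both log-concavity and this order. So does $\mathcal E_K$ on positive sequences, as one sees from the successive ratios. For log-concave $f$ and $L\le K$, we also have $\mathcal E_Kf\le_{lr}\mathcal E_Lf$. Hence all $H_n$ and $G_n$ are positive and log-concave, and $\underline v$ is nondecreasing in each limit.

## 5 Analysis of the cells in isolation

### 5.1 Test functions

Let $\mathcal C$ be the class of nondecreasing $\varphi:\mathbb Z^N\to\mathbb R$ for which $\psi(z,d)=\varphi(d-z\mathbf 1)$ is supermodular on $\mathbb Z^{N+1}$. This is the $L^\natural$-concavity of Murota (2003). When $K_1=\infty$, we do not require monotonicity in $d_1$. Let $T$ be the transition operator of (1).

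**Lemma 1.** *If $\varphi\in\mathcal C$, then $T\varphi\in\mathcal C$. Moreover, for every set $B$ of machines, $\varphi(d+\mathbf 1_B)-\varphi(d)$ is nonincreasing in each $d_i$ with $i\in B$.*

*Proof.* Fix $\xi$ and let $F$ be the map (1). Then $\varphi(F(d-z\mathbf 1))=\psi(z,F(d))$. Also
$$F(d\wedge d')=F(d)\wedge F(d'),\qquad F(d\vee d')\ge F(d)\vee F(d'),$$
with equality in the first coordinate if $K_1=\infty$. Monotonicity and supermodularity of $\psi$ give $\varphi\circ F\in\mathcal C$. Averaging over $\xi$ proves the first claim.

For the second, write $\varphi(d)-\varphi(d+\mathbf 1_B)=\psi(0,d)-\psi(-1,d-\mathbf 1_{B^c})$. This is an increment of $\psi$ in coordinates outside $B$, so it is nondecreasing in the coordinates in $B$. ∎

For measures on the coordinates of a set $S$ of machines, write $\mu\succeq\mu'$ if $\langle\mu,\varphi\rangle\ge\langle\mu',\varphi\rangle$ for every $\varphi\in\mathcal C$ and every value of the other coordinates. This relation is preserved by sums, by positive multiples, and by taking the product with a measure on other coordinates.

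We write $\bar\mu$ for $\mu$ normalized to mass one, $\mu^+$ for $\mu$ translated by $\mathbf 1_S$, and $[c]$ for the unit mass at $c$.

### 5.2 Trial measures

A *segment* $S=\{i,\dots,j\}$ is a union of consecutive disjoint cells. Let $T_a$ be its transition kernel when $D_{i-1}$ is replaced by the number $a$ in (1). Let $G_S$ be the product of the series $G_m$ of the cells that form it.

We define measures $\mu^S_{a,b}$ on configurations $a\ge d_i\ge\dots\ge d_j=b$ by induction on $|S|$. All measures indexed by $a<b$ are zero.

If $S$ is a cell $S'$ followed by a segment $S''$, put
$$\mu^S_{a,b}=\sum_{c=b}^a\mu^{S'}_{a,c}\otimes\mu^{S''}_{c,b}.\tag{4}$$

If $S=I_n$, write $\rho=\rho_n$, $K=K_n$ and $S''=I_n\setminus\{n\}$. Put
$$\gamma_{a,b}=\sum_{c=b}^a\rho^{a-c}\,[c]\otimes\mu^{S''}_{c,b},$$
or $\gamma_{a,b}=\rho^{a-b}[b]$ if $S''$ is empty. Then set
$$\mu^S_{a,b}=\begin{cases}\gamma_{a,b}+\gamma_{a-1,b},&a-b\le K,\\ G_n(a-b)\,\bar\mu^S_{b+K,b},&a-b>K.\end{cases}\tag{5}$$

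By (2), $\mu^S_{a,b}$ has mass $G_S(a-b)$, and $\gamma_{a,b}$ has mass $H_n(a-b)$ for $a-b\le K$. Raising both indices by one translates either measure by $\mathbf 1_S$.

**Lemma 2.** *The distributions $\bar\mu^S_{a,b}$ and $\bar\gamma_{a,b}$ are stochastically nondecreasing in $(a,b)$.*

*Proof.* We use induction and the argument of Efron (1965). The claim is clear for a single machine. Otherwise, the measure (4), the measure $\gamma_{a,b}$ and the measure $\gamma_{a,b}+\gamma_{a-1,b}$ are each mixtures over $c$ of distributions that are nondecreasing in $(a,b,c)$. The mixing weights have the form $f(a-c)g(c-b)$ with $f,g$ log-concave, so the law of $c$ increases in likelihood ratio order with $a$ and with $b$. Finally, the second line of (5) only replaces $a$ by $\min(a,b+K)$. ∎

### 5.3 An inequality form of the Burke property

**Lemma 3.** *For every segment and all $a\ge b$,*
$$\mu_{a,b}T_a+\mu_{a-1,b}T_{a-1}\succeq\mu_{a,b}+\mu_{a,b+1}.\tag{6}$$
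*For a cell $I_n$ with finite limit $K$, let $\pi=\bar\mu_{b+K,b}$ and $q=q_n(K)$. Then*
$$\pi T_{b+K}\succeq(1-q)\pi+q\pi^+.\tag{7}$$

*Proof.* We use induction on $|S|$. Primes indicate the segments $S'$ and $S''$.

*Step 1: cells in series.* In the $c$th term of (4), segment $S''$ is fed by the count $c$. Applying (6) to $S'$ bounds the left side of (6) below by
$$\sum_{c\ge b}(\mu'_{a,c}+\mu'_{a,c+1})\otimes\mu''_{c,b}T''_c=\sum_{c\ge b}\mu'_{a,c}\otimes\big(\mu''_{c,b}T''_c+\mu''_{c-1,b}T''_{c-1}\big).$$
Applying (6) to $S''$ now gives the right side of (6).

*Step 2: a cell within its limit.* Let $S=I_n$ and $a-b\le K$. In (5), a value $d_n=c<a$ carries the factor $\rho^{a-c}+\rho^{a-c-1}$. There $M_n$ is neither starved nor blocked, and it succeeds with probability $1/(1+\rho)$. So weight $\rho^{a-c}$ stays at $c$, and weight $\rho^{a-c-1}$ moves to $c+1$. At $c=a$, the weight 1 stays. Therefore
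$$\mu_{a,b}T_a=\sum_{c=b}^a\rho^{a-c}[c]\otimes\big(\mu''_{c,b}T''_c+\mu''_{c-1,b}T''_{c-1}\big)\succeq\gamma_{a,b}+\gamma_{a,b+1},\tag{8}$$
by (6) for $S''$. If $S''$ is empty, the same calculation gives $\mu_{a,b}T_a=\gamma_{a,b}+\gamma_{a,b+1}$ directly. Adding (8) for $a$ and for $a-1$ proves (6).

*Step 3: proof of (7).* Put $\alpha=\bar\gamma_{b+K,b}$ and $\alpha_-=\bar\gamma_{b+K-1,b}$. By (5) and (8),
$$\pi=(1-q)\alpha+q\alpha_-,\qquad \pi T_{b+K}\succeq(1-q)\alpha+q\alpha_-^+.\tag{9}$$
By Lemma 2, $\alpha_-$ is stochastically smaller than $\alpha$, and hence than $\pi$. By Lemma 1, $\nabla\varphi=\varphi(\cdot+\mathbf 1_S)-\varphi$ is nonincreasing in the coordinates of $S$. Thus
$$\langle\pi T_{b+K},\varphi\rangle\ge\langle\pi,\varphi\rangle+q\langle\alpha_-,\nabla\varphi\rangle\ge\langle\pi,\varphi\rangle+q\langle\pi,\nabla\varphi\rangle,$$
which is (7).

*Step 4: a cell with parts waiting outside.* Let $u=a-b>K$. On the support of $\pi$, both $T_a$ and $T_{a-1}$ equal $T_{b+K}$. The left side of (6) is therefore $(G_n(u)+G_n(u-1))\,\pi T_{b+K}$. The geometric continuation in (2) gives $G_n(u)/G_n(u-1)=(1-q)/q$. By (7), the left side dominates
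$$G_n(u)\pi+G_n(u-1)\pi^+=\mu_{a,b}+\mu_{a,b+1}.\qquad∎$$

Step 3 explains the sign of the error. Just after a departure, the parts in a full cell are less advanced than usual. Departures from the true cell are therefore more regular than those from its memoryless substitute.

## 6 Analysis of the entire line

*Proof of Theorem 1.* (a) Let $\pi=\bar\mu^{I_1}_{K_1,0}$. On its support $T=T_{K_1}$, so (7) gives $\pi T\succeq(1-\underline v)\pi+\underline v\pi^+$. The class $\mathcal C$ is closed under $T$ and under translation by $\mathbf 1$, and these operations commute. By induction on $t$,
$$\langle\pi,T^t\varphi\rangle\ge\sum_kP\big(\mathrm{Bin}(t,\underline v)=k\big)\,\langle\pi,\varphi(\cdot+k\mathbf 1)\rangle .$$
Taking $\varphi(d)=f(d_N)$ gives $E_\pi f(D_N(t))\ge Ef(\mathrm{Bin}(t,\underline v))$. A physical state with $D_N(0)=0$, translated by $K_1\mathbf 1$, dominates every point in the support of $\pi$. Monotonicity of (1) gives the stated inequality. Taking $f(x)=x$ and $t\to\infty$ gives $v\ge\underline v$.

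(b) In deriving (9) for $I_1$, relation (6) is used only with $a-b\le K_1$. If all $K_n\ge K_1$, only Steps 1 and 2 occur, and they give equalities of measures. Then (9) shows that $\pi$ is stationary for the WIP vector, with departure probability $\underline v$.

(c) Let $S=\{2,\dots,N\}$ and $\pi=Z^{-1}\sum_{c\ge0}\rho_1^{-c}[c]\otimes\mu^S_{c,0}$, where $Z$ normalizes. Since $p_1\rho_1=1-p_1$, relation (6) gives
$$\pi T=\frac{1-p_1}{Z}\sum_c\rho_1^{-c}[c]\otimes\big(\mu^S_{c,0}T_c+\mu^S_{c-1,0}T_{c-1}\big)\succeq(1-p_1)\pi+p_1\pi^+ .$$
Apply this to $T^t\varphi$, where $\varphi(d)=-(d_1-d_N-k)^+$. These functions lie in $\mathcal C$ and are invariant under translation by $\mathbf 1$. They grow at most linearly, and $X$ has a geometrically bounded tail, so all sums converge.

It follows that $\langle\pi,T^t\varphi\rangle$ is nondecreasing in $t$. Hence $E_\pi(x_1(t)-k)^+\le E(X-k)^+$. Among physical states with a given $D_1$, the empty line is the largest, so it yields the smallest $x_1(t)$. ∎

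The inequality $v\ge\underline v$ also holds for exponential machines. Take $p_n$ equal to $\varepsilon$ times the rate of $M_n$, divide both sides by $\varepsilon$, and let $\varepsilon\to0$. The finite chain converges to the continuous-time chain, which has a single recurrent class, and (2) converges to classical flow-equivalent aggregation.

## 7 Accuracy of the decomposition under an EB policy

Fix $0<\lambda<\min_np_n$, and put $\beta=\lambda/(1-\lambda)$ and $r_n=\beta\rho_n<1$. From now on we replace $s$ by $\beta s$ in all series. With $f_n=(1+\beta s)/(1-r_ns)$, recursion (2) becomes
$$H_N=\frac1{1-r_Ns},\qquad H_n=\mathcal E_{K_n}(f_nH_{n+1}).$$
Let $\theta_n=H_n(K_n)/H_n(K_n-1)$. Then $\underline v=\beta/(\beta+\theta_1)$, so $\underline v\ge\lambda$ exactly when $\theta_1\le1$. Likewise, with $A_n=f_n\cdots f_{N-1}H_N$, we have $c_n(k)\ge\lambda$ exactly when $A_n(k)\le A_n(k-1)$.

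For $n<N$, let $\delta_n\le\Delta_n$ be the two smallest of the numbers $1-r_n,\dots,1-r_N$. Define
$$z_n=(N-n)\lambda+\sum_{i\ge n}\frac{r_i}{1-r_i}-\max_{i\ge n}\frac{r_i}{1-r_i},\qquad\Phi_n=z_n+\frac{1+\ln(\Delta_n/\delta_n)}{\Delta_n}.$$
The term $z_n$ is the mean content of an open line $M_n,\dots,M_N$ fed at rate $\lambda$, with its slowest machine left out. The second term of $\Phi_n$ is a safety stock for that machine.

### 7.1 Necessary capacities

**Lemma 4.** *If $c_n(k)\ge\lambda$, then $z_n\le k$ and $\Phi_n\le(4+\ln R)k$.*

*Proof.* After normalization, $A_n$ is the law of a sum $\Sigma$ of independent variables: geometric ones on $\{0,1,\dots\}$ with ratios $r_n,\dots,r_N$, and $N-n$ Bernoulli($\lambda$) ones. For a summand $Y$, let $e(u)=E[Y\mid\Sigma=u]$ and $\eta=e(k)-e(k-1)$. The numbers $\eta$ add up to 1. They are nonnegative because the sum of the other summands is log-concave.

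We use the identities of mean value analysis (Reiser and Lavenberg 1980), together with $P(\Sigma=k)\le P(\Sigma=k-1)$.

- For a geometric summand, $E[Y;\Sigma=k]=rE[1+Y;\Sigma=k-1]$. Hence $e(k)\ge r(1+e(k)-\eta)$, that is, $e(k)\ge(1-\eta)r/(1-r)$.
- For a Bernoulli summand, $E[Y;\Sigma=k]=\beta E[1-Y;\Sigma=k-1]$. Hence $e(k)\ge\beta(1-e(k))$, that is, $e(k)\ge\lambda$.

Adding these inequalities gives $k\ge z_n$. In particular, $1/\Delta_n\le1+z_n\le2k$.

Next put $r=1-\delta_n$ and $r'=1-\Delta_n$. If $r=r'$, the proof is complete, so let $y=r/r'>1$. Since $1/((1-rs)(1-r's))\le_{lr}A_n$, we have $r^{k+1}-r'^{k+1}\le r^k-r'^k$. This is equivalent to $\ln(\Delta_n/\delta_n)\le k\ln y$. As $\Delta_n\ge1-1/y$,
$$\frac{\ln(\Delta_n/\delta_n)}{\Delta_n}\le\frac{k\ln y}{1-1/y}\le k(1+\ln R).\qquad∎$$

### 7.2 Sufficient capacities

**Lemma 5.** *If $K_n\ge512\,\Phi_n$ for all $n<N$, then $\theta_1\le1$.*

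The proof is in Section S1. The next lemma bounds the accumulated error of all the aggregation steps by a single boundary-crossing probability.

**Lemma 6.** *Let $\theta_*>\max_ir_i$ and $r_-=\min_ir_i$. Let $Y_i$ be independent with generating functions $f_i(s/\theta_*)/f_i(1/\theta_*)$, and let $S_n=Y_n+\dots+Y_{N-1}$. Then*
$$\theta_1\le r_-+\frac{\theta_*-r_-}{P_*},\qquad P_*=P(S_n<K_n\text{ for all }n<N).$$

*Proof.* Replace $r_N$ by $\theta_N:=\theta_*$, which can only increase $\theta_1$. Put $J_n=(1-\theta_ns)H_n$ and $Q_n=f_nJ_{n+1}$, so that $J_N=1$.

Let $h=f_nH_{n+1}$ and $t(u)=h(u)/h(u-1)$, which is nonincreasing. For $1\le u\le K_n$,
$$Q_n(u)=h(u-1)\,(t(u)-\theta_{n+1}),\qquad J_n(u)=h(u-1)\,(t(u)-\theta_n).$$
Thus $J_n$ is nonnegative and vanishes from $K_n$ on. It follows that $Q_n$ is positive and $\theta_n\ge\theta_{n+1}\ge\theta_*$. The same formulas show that $J_n/Q_n$ is nonincreasing.

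Define $W_N=1$ and $V_n=f_nW_{n+1}$, and let $W_n$ be $V_n$ restricted to $u<K_n$. By induction, $Q_n\le_{lr}V_n$ and $J_n\le_{lr}W_n$. The sequence $V_n(u)\theta_*^{-u}$ is proportional to the law of $S_n$ given that $S_m<K_m$ for all $m>n$. Let $w_n$ be the probability of $S_n<K_n$ under that law.

Write $\theta=\theta_{n+1}$ and $L=K_n$. Since $Q_n(u+1)\ge r_nQ_n(u)$,
$$\theta_n-\theta=\frac{\theta\,Q_n(L)\theta^{-L}}{\sum_{u<L}Q_n(u)\theta^{-u}}\le(\theta-r_n)\frac{\sum_{u\ge L}Q_n(u)\theta^{-u}}{\sum_{u<L}Q_n(u)\theta^{-u}}\le(\theta-r_-)\frac{1-w_n}{w_n}.$$
Hence $\theta_n-r_-\le(\theta_{n+1}-r_-)/w_n$. The lemma follows because $\prod_nw_n=P_*$. ∎

### 7.3 Proof of Theorem 2

Take $\lambda=\bar v(K)$. This is less than $\min_np_n$, because every successive ratio of $A_1$ exceeds the largest ratio among its geometric factors. Lemma 4 applies with $k=K_n$ for every $n$.

(a) We have $cK_n\ge512\,\Phi_n$, so Lemma 5 applies to $cK$.

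(b) Let $r$ be the common value of the $r_i$, and put $y=\lambda+r/(1-r)$. Then $K_n\ge z_n=(N-n)y$. Apply Lemma 6 to $4K$ with $\theta_*=(1+r)/2$. The $Y_i$ are identically distributed, with
$$EY_i=\frac{\beta}{\theta_*+\beta}+\frac r{\theta_*-r}\le2y.$$
The sample means $S_n/(N-n)$ form a reverse martingale. By Doob's inequality, the probability that one of them reaches $4y$ is at most $1/2$. Therefore $\theta_1\le r+2(\theta_*-r)=1$.

(c) The claim is trivial for $\kappa=1$. Otherwise let $\varepsilon=\sqrt{\ln\kappa/(2\kappa)}<1/2$. Put $\Lambda(s)=\beta s/(1+\beta s)$, and define $s_1,s_2\in(0,1)$ by $\Lambda(s_j)=(1-j\varepsilon)\lambda$. The function $\Lambda$ is concave with $\Lambda(0)=0$ and $\Lambda(1)=\lambda$. Hence
$$s_1\le1-\varepsilon,\qquad 1-s_2\le2(1-s_1),\qquad g:=\frac{s_1}{s_2}\ge\frac{1-\varepsilon}{1-2\varepsilon}\ge e^\varepsilon.$$

Apply Lemma 6 with $\theta_*=1/s_2$. Then $Eg^{S_n}$ is at most the ratio of the values of the series $A_n$ at $s_1$ and at $s_2$. The slowest geometric factor contributes at most 2 to this ratio. On $[s_2,s_1]$, the derivative with respect to $\ln s$ of the logarithm of the remaining factors is at most $(1-\varepsilon)z_n$. Thus $Eg^{S_n}\le2g^{(1-\varepsilon)K_n}$.

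As $n$ decreases, $g^{S_n}/Eg^{S_n}$ is a martingale of mean one. It is at least $e^{\varepsilon^2\kappa}/2$ whenever $S_n\ge K_n$. Hence $P_*\ge1-2/\sqrt\kappa$. Finally,
$$\underline v=\Lambda(1/\theta_1)\ge\Lambda(s_2P_*)\ge P_*(1-2\varepsilon)\lambda\ge\big(1-2\varepsilon-2/\sqrt\kappa\big)\lambda.\qquad∎$$

## 8 Comparison with the iterative decomposition

### 8.1 An instance with an unsafe estimate

The method of Liberopoulos (2018) solves one chain $\tilde L_n$ for each pair $(x_{n-1},x_n)$, $2\le n<N$. In each period, three independent events may occur: an arrival with probability depending on $x_{n-1}$, a completion by $M_n$, and a departure with probability depending on $x_n$. The arrival and departure probabilities are set equal to the corresponding conditional probabilities in the neighboring chains. A birth-death chain $\tilde L_1$ for $x_1$ then gives the estimate $\tilde v$.

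In the next result only, we allow $p_n=1$. A fixed point means one at which all these conditional probabilities are defined.

**Proposition 1.** *Consider the EB line with $p=(\frac12,1,1,1)$ and capacities $(k,2,1)$, $k\ge3$. The iterative decomposition has a unique fixed point, and*
$$1-2v=\frac1{4k-5},\qquad1-2\underline v=\frac1{2k-1},\qquad1-2\tilde v=\frac{\zeta^2}{1+\zeta^2},$$
*where $\zeta\in(0,1)$ solves $2\zeta(1+2\zeta)^{k-2}=1+\zeta$. As $k\to\infty$, $1-2\tilde v\sim(\ln k)^2/(4k^2)$.*

*Proof.* *True throughput.* If $M_1$ completes part $j$ in period $a_j$, the part exits in period $\tau_j=\max(a_j+3,\tau_{j-1}+2)$. Let $w$ be the larger of 2 and the time until the most recently released part exits. A release raises $w$ by one. Otherwise $w$ moves to $\max(2,w-1)$.

If $k$ parts are present, then $w\ge2k-1$. Conversely, if $w=2k-1$, the recursion for $\tau_j$ forces exits after $2k-1,2k-3,\dots,1$ periods. So $M_1$ is blocked exactly at $w=2k-1$. The stationary weights are 1 on $2,\dots,2k-2$ and $\frac12$ on $2k-1$, which gives $v$.

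*One-pass estimate.* Recursion (2) gives $H_1(u)=4u$ for $1\le u\le k$, which gives $\underline v$.

*Iterative estimate.* Let $1-\zeta$ be the arrival probability in $\tilde L_3$ at $x_2=1$. State $(x_2,x_3)=(2,0)$ is transient. State $(1,1)$ lasts one period and is entered only from $(1,0)$, with probability $\zeta$. The conditional departure probabilities are therefore $q=\zeta/(1+\zeta)$ at $x_2=1$ and 1 at $x_2=2$.

In $\tilde L_2$, use the coordinates $(y,x_2)$ with $y=x_1-x_2$. Before the arrival is added to $y$, the transitions are as follows:

- $(0,0)$ stays, and $(y,0)$ moves to $(y-1,1)$ for $y\ge1$.
- $(0,1)$ moves to $(0,0)$ with probability $q$ and otherwise stays.
- For $y\ge1$, $(y,1)$ moves to $(y-1,1)$ with probability $q$ and otherwise to $(y-1,2)$.
- $(y,2)$ moves to $(y,1)$.

With $\omega=1/(1+2\zeta)$, substitution verifies the stationary weights
$$P(0,0)=P(1,0)=q,\qquad P(0,1)=1,\qquad P(y,1)=2(1+\zeta)\omega^y\quad(1\le y\le k-2),$$
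$$P(y,2)=\omega^y1_{\{y\ge1\}}+\omega^{y+1}1_{\{y\le k-3\}}\quad(0\le y\le k-2),$$
with weight zero elsewhere. The fixed-point condition is $\zeta=P(0,1)/\sum_yP(y,1)$. It forces $\zeta>0$ and reduces to $\omega^{k-2}=2\zeta/(1+\zeta)$. This equation has exactly one root in $(0,1)$, and that root satisfies $\zeta\sim\ln k/(2k)$.

At the root, the total weight is $2(1+\zeta^2)/(\zeta(1+\zeta))$, and the weight of $x_1=k$ is $2\zeta/(1+\zeta)$. The chain $\tilde L_1$ has the same cut equations as the $x_1$-marginal of $\tilde L_2$. Hence $1-2\tilde v$ is the ratio of these two weights. ∎

To reach throughput $\frac12-\varepsilon$, the line needs $k>1/(8\varepsilon)$. The iterative method prescribes $k=O(\varepsilon^{-1/2}\ln(1/\varepsilon))$. For $\varepsilon=0.001$, it prescribes 31, the true requirement is 127, and the one-pass method prescribes 251. The absolute error in $\tilde v$ is small here, which shows that a small throughput error does not imply a reliable design.

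### 8.2 Numerical results

Table 1 evaluates (3) for six 5-machine cases of Liberopoulos (2018). The case numbers, $\tilde v$ and the simulation values are his, and the simulation half-widths are below 0.0002. All $p_n$ equal 0.6 unless stated otherwise.

**Table 1.** Throughput bounds and estimates.

| Case | Slow machine | $K$ | $\underline v$ | $\tilde v$ | Simulation | $\bar v$ |
|---|---|---|---|---|---|---|
| 1 | none | 5, 4, 3, 2 | 0.3732 | 0.3804 | 0.3828 | 0.4005 |
| 2 | none | 21, 16, 11, 6 | 0.5392 | 0.5419 | 0.5424 | 0.5528 |
| 5 | $p_1=0.4$ | 5, 4, 3, 2 | 0.3288 | 0.3340 | 0.3357 | 0.3408 |
| 8 | $p_3=0.4$ | 5, 4, 3, 2 | 0.3177 | 0.3230 | 0.3243 | 0.3406 |
| 11 | $p_5=0.4$ | 5, 4, 3, 2 | 0.3127 | 0.3179 | 0.3193 | 0.3406 |
| 17 | none | 5, 5, 5, 5 | 0.4005 | 0.4005 | 0.4004 | 0.4005 |

The lower bound is within 2.6% of simulation in these cases. The iterative estimate is closer, except under CONWIP, where the bound is exact. The two methods can therefore be used together, one as a point estimate and the other as a certificate.

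## 9 Conclusions

For serial lines of geometric or exponential machines with nested or disjoint WIP limits, at most one beginning at each machine, flow-equivalent aggregation is a lower bound on throughput. For EB lines of geometric machines, its error is bounded independently of the length of the line. The echelon capacities can then be chosen from separate CONWIP calculations, at a loss of a factor $O(1+\ln R)$.

We have not determined the best constants in Theorem 2, or whether $\underline v(cK)\ge v(K)$ holds with $c$ independent of $R$. The proof also relies on nesting, so it does not cover the overlapping limits of the installation buffer policy.

## Supplement

### S1 Proof of Lemma 5

We dominate each geometric continuation by slowing the current bottleneck slightly, and we show that these slowdowns are summable.

*Step 1: levels.* Round each $K_n$ down to a power of two, which can only increase $\theta_1$. Let $L_1<\dots<L_J$ be the resulting values. Let $n_j$ be the least index with value $L_j$, and let $n_0=N$. Then $n_J=1$ and
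$$H_{n_j}=\mathcal E_{L_j}\big(f_{n_j}\cdots f_{n_{j-1}-1}H_{n_{j-1}}\big).$$
We have $L_j\ge256\,\Phi_{n_j}\ge256$, and hence $j\le L_j/256$.

Put $b_j=\delta_{n_j}$ and $b_0=1-r_N$. This sequence is nonincreasing. Define
$$\sigma_0=b_0,\qquad\sigma_j=\min(\sigma_{j-1},\tfrac34b_j)-\varepsilon_j,\qquad\varepsilon_j=\tfrac1{16}\min(L_jb_j^2,1/L_j).$$
For $j\ge1$, let $i\le j$ be the last index at which the minimum in the definition of $\sigma_i$ equals $\frac34b_i$. The $L_l$ are distinct powers of two, so $\sum_{l\ge i}\min(L_lb_i^2,1/L_l)\le4b_i$. Therefore $\sigma_j\ge b_i/2$, and
$$b_j/2\le\sigma_j\le b_j.\tag{10}$$

*Step 2: the induction.* We claim that
$$H_{n_j}\le_{lr}B_j:=\frac{(1+\beta s)^{N-n_j}}{\prod_{i\ge n_j}(1-r_i's)}$$
for numbers $r_i'\in(0,1)$, depending on $j$, with the following properties:

- One slowest machine among $n_j,\dots,N$, called the *pacemaker*, has $1-r_i'=\sigma_j$.
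- Every other machine has $1-r_i'\ge\max(b_j,(1-r_i)/2)$.
- At most $j$ of the other machines have $r_i'\ne r_i$.

This holds for $j=0$. Given $B_{j-1}$, multiply it by the new factors $f_i$. If $b_j=b_{j-1}$, keep the pacemaker. Otherwise a new machine becomes the pacemaker. The old and the new pacemaker then carry factors whose values of $1-r'$ are $\sigma_{j-1}$ and $b_j$. Since factors commute, we may assign the smaller value to the new pacemaker and the larger to the old one. By (10), the last two properties hold.

Now raise the pacemaker's ratio to $\theta=1-\min(\sigma_{j-1},\frac34b_j)$, and call the resulting product $B$. It suffices to show that
$$B(L_j)/B(L_j-1)\le\theta+\varepsilon_j=1-\sigma_j.\tag{11}$$
Indeed, let $B_j$ be $B$ with the pacemaker's ratio raised to $1-\sigma_j$. Each successive ratio of $B_j$ is at least the corresponding ratio of $B$, and at least $1-\sigma_j$. So (11) gives $\mathcal E_{L_j}B\le_{lr}B_j$, which continues the induction. At $j=J$, it gives $\theta_1\le1-\sigma_J<1$.

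*Step 3: proof of (11).* Write $L,\delta,\Delta,z$ for $L_j,\delta_{n_j},\Delta_{n_j},z_{n_j}$. Put $\theta_\circ=1-\frac34\delta$, so that $\frac14\le\theta_\circ\le\theta$. Write $B=Q/(1-\theta s)$, and let $Z$ have law proportional to $Q(u)\theta_\circ^{-u}$. Then
$$\frac{B(L)}{B(L-1)}-\theta=\frac{Q(L)}{\sum_{u<L}Q(u)\theta^{L-1-u}}\le\frac{P(Z=L)}{P(Z<L)}.\tag{12}$$

The variable $Z$ is a sum of independent Bernoulli variables with means at most $4\lambda$ and geometric variables with means $m_i=r_i'/(\theta_\circ-r_i')$. For every machine other than the pacemaker,
$$\theta_\circ-r_i'\ge\tfrac14(1-r_i')\ge\tfrac18(1-r_i).$$
Thus $m_i\le8r_i/(1-r_i)$ if $r_i'=r_i$, and in all cases $m_i\le8/(1-r_i)\le8/\Delta$. It follows that $EZ\le8z+8j\le L/16$.

Take $x=\Delta/16$. Since $m_ix\le\frac12$, we have $(1-m_ix)^{-1}\le e^{2m_ix}$, and so $E(1+x)^Z\le e^{2xEZ}$. Also $\ln(1+x)\ge0.96x$ and $\Delta L\ge256(1+\ln(\Delta/\delta))$. Markov's inequality gives
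$$P(Z\ge L/2)\le e^{xL/8-0.48xL}\le e^{-\Delta L/48}\le\Big(\frac{\delta}{e\Delta}\Big)^5\le e^{-5}\min(1,L^2\delta^2),$$
where the last step uses $L\ge1/\Delta$.

The law of $Z$ is log-concave, so its modes are at most $2EZ<L/2$. Hence $P(Z=L)\le(2/L)P(Z\ge L/2)$. Since $P(Z<L)\ge\frac12$, the right side of (12) is at most
$$4e^{-5}\min(1/L,L\delta^2)\le\varepsilon_j.$$
This proves (11) and the lemma. ∎
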